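# Approximately Equitable and Envy-free Allocations of Highly Connected Graphs for Non-monotone Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide the vertices of a graph into connected bundles among $n$ agents whose valuations may be non-monotone, but are either all non-negative or all non-positive. Bilò, Loebl and Vinci showed that, if the graph has a Hamiltonian path, equitability and envy-freeness can each be achieved up to one good and one chore ($\mathrm{EQ1}^c_g$ and $\mathrm{EF1}^c_g$). We ask whether high connectivity can replace the path, and whether each agent can be promised an item in advance.

For equitability we give a complete answer. A graph with more than $n$ vertices admits a connected $\mathrm{EQ1}^c_g$ allocation for all such valuations and all choices of promised items if and only if it is $n$-connected. This extends the Győri–Lovász theorem from cardinalities to arbitrary non-negative set functions.

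For envy-freeness, we show that under the same valuations every $n$-connected graph admits a connected allocation that is envy-free up to two goods and two chores. It also admits a connected partial allocation that is $\mathrm{EF1}^c_g$ and leaves at most $\max\{0,n-3\}$ items unallocated. All three guarantees can fail in $(n-1)$-connected graphs. The proofs use fixed-point theorems on a complex of partial allocations, with counting arguments in place of a rounding procedure.

## 1 Introduction

Many problems of *fair division* concern resources with a spatial or network structure, such as plots of land, offices, or the nodes of a grid. Following Bouveret et al. [8], we model this structure by an *item graph* and require every agent to receive a connected bundle. Two standard goals are *equitability*, under which all agents obtain the same value, and *envy-freeness*, under which nobody prefers the bundle of another agent. With indivisible items, both must be relaxed by allowing a few items to be removed before two bundles are compared.

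The value of a connected region is often *non-monotone*. Its perimeter and its diameter, for instance, may rise or fall when a vertex is added. Bilò, Loebl and Vinci [4] proved that such valuations can be handled on a path, provided that they are all *non-negative* or all *non-positive*. They obtain connected allocations that are equitable, or envy-free, *up to one good and one chore*. For equitability, the order of the agents along the path may even be fixed beforehand.

These results apply to every graph with a Hamiltonian path, and their proofs depend on that path. Each bundle has two ends, and the rounding procedure examines the possible positions of two knives. Yet a graph can be very well connected and have no Hamiltonian path, as the complete bipartite graph $K_{n,4n}$ shows. We therefore ask:

> *Does high connectivity suffice for fairness under non-monotone valuations? If so, can each agent be promised a location, as she can be promised a position on the path?*

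When the value of a bundle depends only on its size and increases with it, the natural tool is the theorem of Győri [12] and Lovász [17]. It splits an $n$-connected graph into $n$ connected parts of prescribed sizes, each containing a prescribed *terminal*. Győri's exchange argument, and its weighted version [9], use the fact that a part becomes lighter when it loses vertices. This fails for the valuations considered here.

### Our Contribution.

Throughout, valuations are arbitrary set functions that are all non-negative or all non-positive. Removing items never disconnects a bundle.

*Results on equitability:* Every $n$-connected graph admits a connected $\mathrm{EQ1}^c_g$ allocation in which each agent receives a prescribed terminal (Theorems 3.3 and 4.1). Among graphs with more than $n$ vertices, this property characterizes $n$-connectivity (Theorem 3.4). The Győri–Lovász theorem is a special case. Another consequence is that an $n$-connected graph can be split into $n$ connected parts, with prescribed terminals, whose edge boundaries differ by at most twice the maximum degree (Corollary 3.6).

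*Results on envy-freeness:* Every $n$-connected graph admits a connected allocation that is envy-free up to two goods and two chores (Theorems 3.8 and 4.1). One good and one chore suffice if up to $\max\{0,n-3\}$ items may stay unallocated (Theorems 3.10 and 4.1), so nothing is left over for $n\le3$. In both results the bundles contain prescribed terminals, but we cannot prescribe who receives which bundle.

In each result, all comparisons use one common set of at most $n-1$ removable items. In [4], the removed items may depend on the agents being compared, so our envy-freeness guarantee is stronger even without connectivity constraints (Corollary 3.11). Our results are existential, and we do not obtain a complete $\mathrm{EF1}^c_g$ allocation of every $n$-connected graph when $n\ge4$.

The main difficulty is that, in a general graph, a single bundle may border all the items that a fixed-point argument leaves undecided. We design the argument so that, by a count of dimensions, no bundle receives more than one of these items (for equitability) or more than two (for envy-freeness). Table 1 summarizes the results.

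| Item graph | Equitability | Envy-freeness |
|---|---|---|
| Complete | EQ1 [15] | $\mathrm{EF1}^c_g$ [4]; **with one removable item per bundle, common to all agents** |
| With a Hamiltonian path | $\mathrm{EQ1}^c_g$ [4] | $\mathrm{EF1}^c_g$ [4] |
| $n$-connected | **$\mathrm{EQ1}^c_g$, with prescribed terminals** | **$\mathrm{EF2}^c_g$; $\mathrm{EF1}^c_g$ with at most $\max\{0,n-3\}$ unallocated items** |
| $(n-1)$-connected | may fail | may fail |

*Table 1: Existence of connected allocations for non-negative or non-positive valuations. Bold entries are proved here. The last row is Remark 3.5.*

### Further Related Work.

For monotone goods, connected EF1 allocations of a path were obtained by Bilò et al. [3] for up to four agents and by Igarashi [16] in general. Graphs without a Hamiltonian path are studied in [3, 7]. The device of temporarily hiding a contested item goes back to [3]. Removable items common to all agents appear, for goods, in [11, 14].

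For non-monotone valuations, Bárány and Grinberg [1] balance non-negative Lipschitz set functions over the blocks of a sequence. Barman and Verma [2] treat non-negative valuations and balance cut values, without requiring connected parts in a general graph. Hosseini et al. [15] prove that EQ1 allocations exist for non-negative or non-positive valuations when there are no connectivity constraints. Equal-size partitions that balance Lipschitz set functions under combinatorial constraints are studied in [19].

The Győri–Lovász theorem was extended to positive additive weights in [10, 9], and a polynomial-time algorithm for it was recently given in [13]. Our Lemma 3.1 is a variant of the connectivity theorems of Lovász [17] and of Björner, Korte and Lovász [6]. The idea of prescribing degrees in a demand graph, used in Section 3.3, comes from the multilabeled Sperner lemmas of Meunier and Su [18].

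## 2 Model and Definitions

Let $N=\{1,\dots,n\}$ be a set of $n\ge2$ *agents*, and let $G$ be a graph whose vertex set $M$ is the set of *items*. Agent $i$ has a *valuation* $v_i:2^M\to\mathbb Z$ with $v_i(\emptyset)=0$. We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$. A set of items is *connected* if it is empty or induces a connected subgraph. The graph $G$ is *$n$-connected* if $|M|>n$ and $G$ remains connected after the deletion of any set of fewer than $n$ vertices.

**Rooted Partitions.** Fix distinct *terminals* $t_1,\dots,t_n\in M$. A *$j$-bundle* is either the empty set or a connected set that contains $t_j$ and no other terminal. A *rooted partial partition* is a tuple $B=(B_1,\dots,B_n)$ of pairwise disjoint sets in which each $B_j$ is a $j$-bundle. Its *pool* is $R(B)=M\setminus\bigcup_jB_j$, and it is a *rooted partition* if the pool is empty. We write $B\le B'$ if $B_j\subseteq B'_j$ for every $j$.

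For a connected set $S$, let $\mathcal D_k(S)$ consist of the sets obtained from $S$ by deleting at most $k$ items, one at a time, so that the set stays connected.

**Envy-freeness.** Suppose that agent $i$ receives $A_{\tau(i)}$, where $\tau$ is a permutation of $N$. The allocation is *envy-free up to $k$ goods and $k$ chores* ($\mathrm{EF}k^c_g$) if
$$\max_{S\in\mathcal D_k(A_{\tau(i)})}v_i(S)\ \ge\ \min_{S\in\mathcal D_k(A_j)}v_i(S)\qquad\text{for all } i,j\in N.$$

**Equitability.** Suppose that agent $i$ receives $A_i$. The allocation is *equitable up to one good and one chore* ($\mathrm{EQ1}^c_g$) if
$$\max_{S\in\mathcal D_1(A_i)}v_i(S)\ \ge\ \min_{S\in\mathcal D_1(A_j)}v_j(S)\qquad\text{for all } i,j\in N.$$

On a path, $\mathrm{EF1}^c_g$ and $\mathrm{EQ1}^c_g$ are the notions $\mathrm{EF1P}^c_g$ and $\mathrm{EQ1P}^c_g$ of [4].

**Classes of Valuations.** Valuations are *non-negative* if $v_i(S)\ge0$ for all $i$ and $S$, and *non-positive* if $v_i(S)\le0$ for all $i$ and $S$. These classes contain the monotone non-decreasing and the monotone non-increasing valuations, respectively. For either monotone class, the notions above reduce to the usual ones, in which items are removed from only one of the two bundles.

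## 3 Non-negative Valuations

Unless stated otherwise, in this section $G$ is $n$-connected, the terminals are arbitrary, and the valuations are non-negative.

### 3.1 Fairness under Connectivity Constraints

Let $\Delta=\{z\in\mathbb R^n_{\ge0}:\sum_jz_j=1\}$. On a path, a point of $\Delta$ describes the positions of $n-1$ knives. We begin by constructing a substitute for these knives.

**Sperner's Lemma.** We use the following form. Suppose that the vertices of a triangulation of $\Delta$ are colored by $N$, and that no vertex $z$ with $z_j=0$ has color $j$. Then some $(n-1)$-simplex is *fully colored*, that is, its vertices carry all $n$ colors.

**The Complex of Partial Partitions.** Let $P$ be the set of rooted partial partitions $B$ such that

1. $|R(B)|\le n-1$, and
2. every non-terminal item of $R(B)$ has neighbors in at least two bundles of $B$.

Let $|P|$ be the simplicial complex whose simplices are the chains of $(P,\le)$. A point of $|P|$ is a probability vector $p=(p_B)_{B\in P}$ whose support is a chain. Two facts will be used repeatedly.

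- **(F1)** Every $B\in P$ has a non-empty bundle, because $|M|>n$.
- **(F2)** A chain has at most $n$ elements. If $B^1<\dots<B^n$, then the pools have sizes $n-1,\dots,0$. Hence $B^n$ is a rooted partition, and each step adds one item to one bundle.

For non-empty $J\subseteq N$, let $P_J=\{B\in P:B_j=\emptyset\text{ for all }j\notin J\}$. A space is *topologically $k$-connected* if it is non-empty and every continuous map into it from a sphere of dimension at most $k$ extends to the ball. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *For every non-empty $J\subseteq N$, the complex $|P_J|$ is topologically $(|J|-2)$-connected.*

**Lemma 3.2.** *There are a triangulation $T$ of $\Delta$ and a simplicial map $\varphi:T\to|P|$ such that, for every $z\in\Delta$ and $j\in N$,*
$$z_j=0\ \Longrightarrow\ B_j=\emptyset\ \text{ for every }B\text{ in the support of }\varphi(z).\tag{1}$$

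### 3.2 $\mathrm{EQ1}^c_g$ Allocations

**Coloring Function.** For $B\in P$, define the *key* of index $j$ as the triple
$$\bigl(v_j(B_j),\ \min\{|B_j|,1\},\ j\bigr).$$
Let $\chi(B)$ be the index whose key is lexicographically largest. As in [4], this colors an allocation by its happiest agent. Distinct indices have distinct keys, and the key of $j$ depends only on $B_j$.

By non-negativity, a non-empty bundle has a larger key than any empty one. Hence $B_{\chi(B)}\neq\emptyset$ by (F1). By (1), the coloring $\chi\circ\varphi$ of the vertices of $T$ satisfies the hypothesis of Sperner's Lemma.

**From the Fully-colored Simplex to the Allocation.**

**Theorem 3.3.** *Let $G$ be $n$-connected and let the valuations be non-negative. For any terminals, there are a rooted partition $A$, an index $\ell$, and items $x_j\in A_j$ for $j\ne\ell$ with the following property. Each $A_j-x_j$ is a $j$-bundle, and $c=v_\ell(A_\ell)$ satisfies*
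$$\min\{v_j(A_j),v_j(A_j-x_j)\}\ \le\ c\ \le\ \max\{v_j(A_j),v_j(A_j-x_j)\}\qquad\text{for all }j\ne\ell.$$
*In particular, $A$ is $\mathrm{EQ1}^c_g$.*

*Proof.* The map $\varphi$ sends a fully colored simplex onto a chain $B^1<\dots<B^n$ on which $\chi$ takes all $n$ values. By (F2), $A=B^n$ is a rooted partition, and the chain has $n-1$ steps, each adding one item.

Call $j$ *static* if $B^1_j=B^n_j$. Two static indices would have constant keys along the chain, and the one with the smaller key would never be a color. So at most one index is static, and at least $n-1$ bundles grow. As there are only $n-1$ steps, exactly one index $\ell$ is static and every other bundle grows exactly once.

Let $x_j$ be the item added to bundle $j\neq\ell$. Along the chain, this bundle equals $A_j-x_j$ or $A_j$, while bundle $\ell$ always has value $c$. At the element colored $\ell$, bundle $j$ has value at most $c$. At the element colored $j$, it has value at least $c$. ∎

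**Necessity of the Connectivity Assumption.** Győri showed that his partition property characterizes $n$-connectivity (see [13]). The same holds for approximate equitability.

**Theorem 3.4.** *Let $G$ be any graph with more than $n$ vertices. Then $G$ has an $\mathrm{EQ1}^c_g$ rooted partition for all terminals and all non-negative valuations if and only if $G$ is $n$-connected.*

*Proof.* Sufficiency is Theorem 3.3. If $G$ is not $n$-connected, then, since $|M|>n$, there is a set $Z$ of exactly $n-1$ vertices such that $G-Z$ is disconnected. Let $Z=\{t_1,\dots,t_{n-1}\}$ and choose $t_n\notin Z$. Set $v_n\equiv0$, and set $v_j(S)=1$ for all $j<n$ and $S\ne\emptyset$.

In a rooted partition, $A_n$ lies in one component of $G-Z$. The other components must be allocated, so $|A_j|\ge2$ for some $j<n$. This bundle has value $1$ after any single removal, whereas agent $n$ always has value $0$. ∎

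**Remark 3.5.** The threshold $n$ cannot be lowered even without terminals. The graph $K_{n-1,4n}$ is $(n-1)$-connected. Let $v_i(S)=|S|$ for all $i$, and take any $n$ disjoint connected bundles that miss at most $n$ items. One bundle avoids the small side, and so has at most one item. Another has at least four items. Thus the allocation is neither $\mathrm{EQ1}^c_g$ nor $\mathrm{EF2}^c_g$. The same is true for $v_i(S)=-|S|$.

**Graph Partitioning.**

**Corollary 3.6.** *Let $G$ be $n$-connected, with arbitrary terminals.*

*(a) (Győri–Lovász.) If $m_1,\dots,m_n$ are positive integers with sum $|M|$, some rooted partition has $|A_j|=m_j$ for all $j$.*

*(b) Let $f:2^M\to\mathbb Z_{\ge0}$ satisfy $f(\emptyset)=0$ and $|f(S+x)-f(S)|\le D$ for all $S$ and $x$. Then there are a rooted partition $A$ and a number $c$ with $|f(A_j)-c|\le D$ for all $j$. This applies to the number of edges leaving $S$, with $D$ the maximum degree of $G$.*

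*Proof.* Part (b) is Theorem 3.3 with $v_j=f$. For (a), take $v_j(S)=|S|/m_j$, scaled by a common factor to make it integral. In the unscaled units,
$$(|A_j|-1)/m_j\le c\le|A_j|/m_j\quad\text{for all }j,\qquad c=|A_\ell|/m_\ell.$$
If $c<1$, then $|A_j|\le m_j$ for all $j$ and $|A_\ell|<m_\ell$, which is impossible. So $c\ge1$. This gives $|A_j|\ge m_j$ for all $j$, and hence equality. ∎

### 3.3 $\mathrm{EF2}^c_g$ Allocations

The counting argument above does not extend to envy-freeness, because different agents may rank two static bundles in opposite ways. Instead, we find a point at which each bundle is a favorite of at most two agents. A rank argument then shows that each bundle grows at most twice.

**Virtual Valuations.** Set $u_i(\emptyset)=0$ and $u_i(S)=2v_i(S)+1$ for $S\neq\emptyset$. By integrality,
$$u_i(S)\ge u_i(S')\ \Longrightarrow\ v_i(S)\ge v_i(S').\tag{2}$$
For $p\in|P|$, the *virtual value* of bundle $j$ for agent $i$ is
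$$w_{ij}(p)=\varepsilon_{ij}+\sum_{B\in P}p_B\,u_i(B_j),$$
where the constants $\varepsilon_{ij}\in(0,1/n)$ are chosen as follows.

Given a chain $B^1<\dots<B^r$ in $P$ and a set $E\subseteq N\times N$, consider the linear system
$$\theta_i-\sum_{h=2}^{r}s_h\bigl(u_i(B^h_j)-u_i(B^{h-1}_j)\bigr)=u_i(B^1_j)+\varepsilon_{ij}\qquad\text{for }(i,j)\in E,\tag{3}$$
in the unknowns $\theta_1,\dots,\theta_n,s_2,\dots,s_r$. Its coefficient matrix does not depend on $\varepsilon$. If the rows are linearly dependent, the system is solvable only when $\varepsilon$ lies in a certain affine hyperplane. There are finitely many such systems, and we choose $\varepsilon$ outside all the corresponding hyperplanes. Thus *every solvable system of the form (3) has linearly independent rows*.

Say that $i$ *demands* $j$ at $p$ if $w_{ij}(p)=\max_lw_{il}(p)$. Let $b_j=1+1/n$ for $j<n$, and let $b_n=1/n$. Note that $\sum_jb_j=n$.

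**Lemma 3.7.** *There are $p\in|P|$ and a non-negative matrix $(d_{ij})$ with row sums $1$ and column sums $b_j$ such that $d_{ij}>0$ only if $i$ demands $j$ at $p$.*

*Proof.* For $d\in\Delta^n$, put $e_j=\sum_id_{ij}-b_j$, so that $\sum_je_j=0$. Map $(z,d)\in\Delta\times\Delta^n$ to the set of pairs $(z',d')$ such that $z'$ minimizes $\sum_jz'_je_j$ over $\Delta$, and each row $d'_i$ is supported on the indices that $i$ demands at $\varphi(z)$. This correspondence has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(z,d)$. Put $p=\varphi(z)$.

Suppose that $e_j>0$ for some $j$. Then $e_j$ is not the smallest entry of $e$, so $z_j=0$. By (1), $w_{ij}(p)=\varepsilon_{ij}<1/n$ for every $i$. By (F1), there is an index $l$ with
$$\sum_{B:\,B_l\ne\emptyset}p_B\ \ge\ 1/n.\tag{4}$$
Hence $w_{il}(p)>1/n$ for every $i$. So nobody demands $j$, and $e_j=-b_j<0$, a contradiction. Therefore $e=0$. ∎

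**Theorem 3.8.** *Let $G$ be $n$-connected and let the valuations be non-negative. For any terminals, there are a rooted partition $A$ and a permutation $\tau$ that form an $\mathrm{EF2}^c_g$ allocation. All removals can be taken from one set of $n-1$ items, which has at most two items in each bundle.*

*Proof.* Take $p$ and $d$ from Lemma 3.7, and let $B^1<\dots<B^r$ be the support of $p$. Let $E$ be the set of pairs $(i,j)$ such that $i$ demands $j$ at $p$. The corresponding system (3) is solved by
$$\theta_i=\max_lw_{il}(p),\qquad s_h=\sum_{g\ge h}p_{B^g}.$$
Its rows are therefore independent, and $|E|\le n+r-1\le2n-1$.

Since $d_{ij}\le1$, each $j<n$ is demanded by at least two agents, and $n$ is demanded by at least one. So $|E|\ge2n-1$, and equality holds throughout. Consequently $r=n$, every index is demanded by at most two agents, and the coefficient matrix is square and non-singular.

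By (F2), $A=B^n$ is a rooted partition and each step adds one item to one bundle. If step $h$ enlarges bundle $j$, then the column of $s_h$ vanishes outside the rows $(i,j)\in E$ with this second index. There are at most two such rows, and the columns are independent. Hence bundle $j$ grows at most twice, and $B^h_j\in\mathcal D_2(A_j)$ for every $h$.

Every non-empty $J\subseteq N$ satisfies $\sum_{j\in J}b_j>|J|-1$, so at least $|J|$ agents demand an index in $J$. By Hall's theorem, there is a permutation $\tau$ such that each agent $i$ demands $\tau(i)$. For all $i$ and $j$,
$$\varepsilon_{i\tau(i)}+\max_hu_i(B^h_{\tau(i)})\ \ge\ w_{i\tau(i)}(p)\ \ge\ w_{ij}(p)\ \ge\ \varepsilon_{ij}+\min_hu_i(B^h_j).$$
The values of $u_i$ are integers and the perturbations lie in $(0,1)$, so
$$\max_hu_i(B^h_{\tau(i)})\ge\min_hu_i(B^h_j).$$
By (2), the allocation is $\mathrm{EF2}^c_g$. Every removed item belongs to $R(B^1)$. ∎

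The total of $n-1$ removable items is optimal. Suppose that valuations are additive and identical, with $n-1$ items of value $1$ and all others of value $0$. Then some agent receives no valuable item, and all $n-1$ of them must be removed.

### 3.4 $\mathrm{EF1}^c_g$ Allocations

To obtain a single removal, we give each agent a threshold. We then look for bundles that are one item away both from a set that exceeds nobody's threshold and from a set that reaches the threshold of their owner.

For $B\le B'$ in $P$, a *$j$-link* of $(B,B')$ is an ordered pair $(L,H)$ of $j$-bundles such that
$$B_j\subseteq L\subseteq B'_j,\qquad B_j\subseteq H\subseteq B'_j,\qquad |L\,\triangle\,H|\le1.$$

**Lemma 3.9.** *There are $B\le B'$ in $P$, a permutation $\tau$, and a $j$-link $(L_j,H_j)$ of $(B,B')$ for each $j$, such that $v_i(H_{\tau(i)})\ge v_i(L_j)$ for all $i,j\in N$.*

*Proof.* Let $W=\max_{i,S}|v_i(S)|$ and $\Theta=[0,2W+2]^n$. For $(z,\theta)\in\Delta\times\Theta$, put $p=\varphi(z)$ and
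$$V(S)=\max_i\bigl(v_i(S)-\theta_i\bigr),\qquad f_j=\sum_Bp_B\,V(B_j),\qquad\lambda=\max_jf_j.$$
Writing $[a]_+=\max\{a,0\}$, define
$$c_{ij}=\sum_{B\le B'}p_B\,p_{B'}\sum_{(L,H)}\Bigl[\lambda+\tfrac12-V(L)\Bigr]_+\Bigl[v_i(H)-\theta_i-\lambda+\tfrac12\Bigr]_+,$$
where the inner sum ranges over the $j$-links of $(B,B')$. The quantities $f_j$, $\lambda$ and $c_{ij}$ are continuous in $(z,\theta)$.

We claim that $f_j=\lambda$ implies $\sum_ic_{ij}>0$. As $f_j$ is an average, the support of $p$ contains two elements, possibly equal, whose $j$-th bundles have $V$-value at most $\lambda$ and at least $\lambda$, respectively. These two $j$-bundles are nested. One can pass from the smaller to the larger through $j$-bundles, adding one item at a time. This sequence contains a link $(L,H)$ with $V(L)\le\lambda\le V(H)$. An agent $i$ attaining the maximum in $V(H)$ has $c_{ij}>0$, which proves the claim.

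It follows that
$$d_{ij}=\frac{c_{ij}}{\lambda-f_j+\sum_lc_{lj}}$$
is well defined and continuous. Put $e_i=\sum_jd_{ij}-1$. Map $(z,\theta)$ to the set of pairs $(z',\theta')$ such that $z'$ minimizes $\sum_jz'_jf_j$ over $\Delta$ and $\theta'$ maximizes $\sum_i\theta'_ie_i$ over $\Theta$. By Kakutani's theorem, this correspondence has a fixed point $(z,\theta)$.

*All the $f_j$ are equal.* Otherwise, an index $j$ with $f_j=\lambda$ has $z_j=0$, so $f_j=V(\emptyset)$ by (1). By non-negativity, $V(\emptyset)\le V(S)$ for every $S$. Thus the largest $f_j$ is also the smallest, a contradiction. In particular, every column of $(d_{ij})$ sums to $1$, and $\sum_ie_i=0$.

*All the $e_i$ vanish.* Otherwise $e_i>0>e_l$ for some $i$ and $l$, so $\theta_i=2W+2$ and $\theta_l=0$. The second equality gives $\lambda\ge-W$. The first gives $v_i(H)-\theta_i\le-W-2$ for every $H$. So $c_{ij}=0$ for all $j$ and $e_i=-1$, a contradiction.

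Hence $(d_{ij})$ is doubly stochastic, and some permutation $\tau$ has $c_{i\tau(i)}>0$ for all $i$. For each $i$, choose a link $(L_{\tau(i)},H_{\tau(i)})$ that contributes a positive term to $c_{i\tau(i)}$. All the chosen links are links of $(B,B')$, where $B$ and $B'$ are the least and the greatest element of the support of $p$. Finally, for all $i$ and $j$,
$$v_i(L_j)\ \le\ \theta_i+V(L_j)\ <\ \theta_i+\lambda+\tfrac12\ <\ v_i(H_{\tau(i)})+1,$$
and the lemma follows by integrality. ∎

**Theorem 3.10.** *Let $G$ be $n$-connected and let the valuations be non-negative. For any terminals, there are a rooted partial partition $A$ and a permutation $\tau$ that form an $\mathrm{EF1}^c_g$ allocation. Every terminal is allocated, and $|R(A)|\le\max\{0,n-3\}$. All removals can be taken from one set of at most $n-1$ items, which has at most one item in each bundle.*

*Proof.* Apply Lemma 3.9 and start from $A_j=L_j\cup H_j$. These sets form a rooted partial partition with $B\le A\le B'$. If $L_j\ne H_j$, call $j$ *marked*, and let $x_j$ be the item in which the two sets differ.

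As long as there are an unallocated item $x$ and an unmarked index $j$ such that $A_j+x$ is a $j$-bundle, add $x$ to $A_j$, mark $j$, and set $x_j=x$. At all times, $L_j$ and $H_j$ belong to $\{A_j,A_j-x_j\}$ if $j$ is marked, and equal $A_j$ otherwise. The allocation is therefore $\mathrm{EF1}^c_g$. Moreover, the items $x_j$ and the unallocated items are distinct elements of $R(B)$.

Suppose that some item $x$ is unallocated at the end. If $x=t_j$, then $A_j$ is empty and $j$ is unmarked, so $x$ could be added. Thus $x$ is not a terminal. By condition 2 in the definition of $P$, it has neighbors in two bundles, and both must be marked. Since $|R(B)|\le n-1$, at most $n-3$ items are unallocated. ∎

**Corollary 3.11.** *For non-negative valuations and no connectivity constraints, there is a complete $\mathrm{EF1}^c_g$ allocation in which each bundle has at most one removable item, common to all comparisons.*

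*Proof.* If $|M|\le n$, give each agent at most one item. Otherwise, apply the preceding proof to the complete graph on $M$. An item left unallocated would be adjacent to all $n$ bundles. All $n$ indices would then be marked, contradicting $|R(B)|\le n-1$. ∎

## 4 Non-positive Valuations

The complex $|P|$ and the map $\varphi$ do not depend on the valuations. Only the behavior on the boundary of $\Delta$ changes, since an empty bundle is now a best one. In [4] this is handled by a multi-coloring variant of Sperner's Lemma. Here it suffices to reverse one component of each fixed-point map.

**Theorem 4.1.** *Theorems 3.3, 3.4, 3.8 and 3.10 and Corollary 3.11 remain true with non-positive valuations in place of non-negative ones.*

*Proof.* The conclusion of Theorem 3.3 and the definition of $\mathrm{EQ1}^c_g$ are invariant under negating all valuations. This settles Theorems 3.3 and 3.4. The remaining proofs use the sign of the valuations only in Lemmas 3.7 and 3.9.

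For Lemma 3.7, set $u_i(S)=2v_i(S)-1$ for $S\neq\emptyset$, so that (2) still holds, and choose $\varepsilon$ as before. Let $z'$ *maximize* $\sum_jz'_je_j$. Suppose that $e\neq0$ at a fixed point. Then $z$ is supported on indices with a positive entry of $e$. Hence $z_j=0$ for some $j$, and $w_{ij}(p)=\varepsilon_{ij}>0$ for every $i$. Take $l$ as in (4). By (1) we have $z_l>0$, and so $e_l>0$. However, $w_{il}(p)\le\varepsilon_{il}-1/n<0$ for every $i$. So nobody demands $l$ and $e_l<0$, a contradiction.

For Lemma 3.9, let $z'$ *maximize* $\sum_jz'_jf_j$. If the $f_j$ are not all equal at a fixed point, an index $j$ with smallest $f_j$ has $z_j=0$, and thus $f_j=V(\emptyset)$. Now $V(\emptyset)\ge V(S)$ for every $S$, so $f_j$ is also the largest, a contradiction. The rest of the proof is unchanged. ∎

## 5 Conclusions

For non-negative or non-positive valuations, $n$-connectivity is exactly the condition under which $n$ agents can always be given connected $\mathrm{EQ1}^c_g$ bundles around terminals chosen in advance. It also guarantees envy-freeness up to two goods and two chores, and up to one of each if at most $\max\{0,n-3\}$ items may stay unallocated.

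We leave open whether, for such non-monotone valuations and $n\ge4$, a complete connected $\mathrm{EF1}^c_g$ allocation always exists in an $n$-connected graph. We also do not know whether Theorem 3.3 can be strengthened to EQ1, as is possible in complete graphs [15]. Finally, polynomial-time algorithms are known for equitability on paths [4] and for the Győri–Lovász theorem [13], and it is natural to seek one for Theorem 3.3.

## A Missing Proofs from Section 3

We use three standard facts.

- **Nerve theorem** [5, Theorem 10.6]. Let a finite simplicial complex $X$ be the union of a family of non-empty subcomplexes. The *nerve* is the complex whose simplices are the subfamilies with non-empty intersection. If the nerve and all the non-empty intersections are topologically $k$-connected, then so is $X$.
- **Joins.** The join of at least $k\geq1$ non-empty finite discrete sets is topologically $(k-2)$-connected.
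- **Fan lemma.** Given a vertex $y$ and $k$ other vertices of a $k$-connected graph, there are $k$ paths, one from $y$ to each of these vertices, that pairwise share only $y$.

### A.1 Proof of Lemma 3.1

Let $k=|J|$, and let $G_J$ be obtained from $G$ by deleting the terminals $t_j$ with $j\notin J$. This graph is $k$-connected. Let $\mathcal F$ be the set of all rooted partial partitions $B$ with $B_j=\emptyset$ for $j\notin J$, with no restriction on the pool. For $B\in\mathcal F$, put
$$U(B)=\{B'\in P_J:B'\ge B\},$$
and let $R_J(B)$ be the set of items of $R(B)$ that lie in $G_J$. Thus $|R(B)|=|R_J(B)|+n-k$.

We prove by induction on $|R_J(B)|$ that $|U(B)|$ is topologically $(k-2)$-connected. The lemma is the case $B=(\emptyset,\dots,\emptyset)$.

If $B\in P_J$, then $U(B)$ has a least element, so $|U(B)|$ is a cone. This includes the base case $R_J(B)=\emptyset$. Assume from now on that $B\notin P_J$.

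*The cover.* A *move* is a pair $(x,j)$ with $j\in J$ and $x\in R(B)$ such that $B_j+x$ is a $j$-bundle. Equivalently, either $B_j=\emptyset$ and $x=t_j$, or $x$ is a non-terminal item of the pool with a neighbor in $B_j$. Let $F\subseteq R_J(B)$ be the set of items that occur in a move. For $x\in F$, let $Q_x$ be the set of moves involving $x$.

If $Q$ is a set of moves involving distinct items, performing all of them yields an element $B+Q$ of $\mathcal F$. Every $B'\in U(B)$ has $B'_j\supsetneq B_j$ for some $j\in J$. Since $B'_j$ is connected and contains $t_j$, it follows that $B'\ge B+\{q\}$ for some move $q$. Applying this to the least element of a chain shows that the complexes $|U(B+\{q\})|$ cover $|U(B)|$.

Consider the intersection of these complexes over a non-empty set $Q$ of moves. It is empty if two moves of $Q$ involve the same item. Otherwise it equals $|U(B+Q)|$, which by induction is non-empty and topologically $(k-2)$-connected. The nerve of the cover is therefore the join of the discrete sets $Q_x$, for $x\in F$. By the nerve theorem, it remains to show that this join is topologically $(k-2)$-connected.

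*The nerve.* If $|F|\ge k$, we are done. So suppose that $|F|<k$. We claim that $F=R_J(B)$.

Otherwise, take $y\in R_J(B)\setminus F$. It is not a terminal, because every unallocated terminal of $G_J$ occurs in a move. The fan lemma gives $k$ paths in $G_J$ from $y$ to the terminals $t_j$, $j\in J$, that pairwise share only $y$. The only terminal on each path is its last vertex. If a path contains no allocated item, its last vertex belongs to $F$. If it contains one, the vertex preceding the first allocated item belongs to $F$. As $y\notin F$, this produces $k$ distinct items of $F$, a contradiction.

Hence $|R(B)|=|F|+n-k\le n-1$. Since $B\notin P_J$, condition 2 in the definition of $P$ must fail. That is, some non-terminal item $x$ of the pool has neighbors in at most one bundle. This item belongs to $R_J(B)=F$, so $|Q_x|=1$. The join is then a cone, and the induction is complete. ∎

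### A.2 Proof of Lemma 3.2

For non-empty $J\subseteq N$, let $\Delta_J=\{z\in\Delta:z_j=0\text{ for all }j\notin J\}$. We construct a continuous map $\psi:\Delta\to|P|$ with $\psi(\Delta_J)\subseteq|P_J|$, by induction on $|J|$.

For $|J|=1$, choose any point of $|P_J|$, which is non-empty by Lemma 3.1. For $|J|\ge2$, the map is already defined on the boundary of $\Delta_J$, which is a sphere of dimension $|J|-2$. It sends this boundary into $|P_J|$, because $P_{J'}\subseteq P_J$ for $J'\subseteq J$. By Lemma 3.1, it extends to a map $\Delta_J\to|P_J|$.

Let $\varphi$ be a simplicial approximation of $\psi$ on a sufficiently fine triangulation $T$ of $\Delta$. For every $z$, the point $\varphi(z)$ lies in the smallest simplex of $|P|$ that contains $\psi(z)$. Hence $\varphi(\Delta_J)\subseteq|P_J|$ for every $J$, which is (1). ∎
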